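# Minimax Error Exponents for Preference-based Linear Bandits with Response Times and a Known Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Response times reveal how strongly a person prefers one option to another, and Li et al. (2024) showed in simulations that they speed up best-arm identification under a time budget. We determine how fast the error probability can decay in their model. We assume that any two arms may be compared, and that the learner knows a lower bound $\Delta$ on the best arm's lead and some upper bound on the utility range. Let $a$ be the decision barrier and $t_0$ the non-decision time, and let $r_d$ solve
$$e^{r_dt_0}=\cosh\Big(a\sqrt{2\Delta^2/d-2r_d}\Big).$$
In the worst case over arm sets in $\mathbb R^d$, the optimal error exponent is $\min\{r_d,\pi^2/(8a^2)\}$, up to a factor that tends to $1$ as $d\to\infty$. The second term disappears if slow queries may be withdrawn. For one-hot arms we also find the exponent of choice-only learners, to the same precision. With $t_0/a^2$ fixed, response times improve it by a factor that peaks at $\Theta(\sqrt d)$ and returns to $1$ for very large gaps.

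## 1 Introduction

Interactive systems often learn preferences by asking a person to choose between two options. Each answer also comes with a response time, which costs nothing to record. Li et al. [1] brought this signal into linear bandits through the EZ-diffusion model [2]. Their learner has a fixed amount of the person's time in which to identify the best arm. They analyzed an estimator that combines choices with decision times, and they tested it inside Generalized Successive Elimination (GSE) [3]. Their conclusion was that response times help most when preferences are strong.

That theory, and its refinement by Sawarni et al. [4], concerns estimation. It does not say how small the probability of recommending a wrong arm can be. This probability is governed by rare events, and response times enter these events as both data and cost. Unusually fast answers can waste the budget on non-decision time. One unusually slow answer can consume all of it.

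In this paper, we find the optimal exponential rate of the error when all pairs may be queried and a lower bound on the gap is known. We prove a lower bound on the error of every learner. We then give an algorithm that matches it on every arm set, including the leading constant as the dimension grows. The rate involves neither the number of arms nor the utility range.

The lower bound uses one-hot arms, on which we make two further comparisons. The exponent of GSE can be improved by a factor of order at least $d$ when the gap is large. The advantage over the best choice-only learner first rises with the gap and then falls. **On one-hot arms with $t_0/a^2$ fixed, the largest gain from response times is a factor of order $\sqrt d$ in the exponent, reached when $a\Delta\asymp\sqrt d$.**

Section 2 defines the problem, Section 3 states the results, and Section 4 gives the algorithm. Section 5 lists limitations. Appendix A reviews earlier work, and Appendix B contains the proofs.

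*Nomenclature:* Logarithms are natural. We write $f\sim g$ when $f/g\to1$. Terms written $o(B)$ may depend on the arm set and the model constants, but they are uniform in the preference vector.

## 2 Problem setting and preliminaries

**Preference-based bandits with response times.** The learner is given a finite set of arms $\mathcal Z\subset\mathbb R^d$ with unknown utilities $u_z=z^\top\theta$. A query is any difference $x=z-z'$, with utility difference $u_x=x^\top\theta$.

For a query with utility difference $u$, the evidence $X$ is a Brownian motion with drift $u$ started at $0$. It runs until it hits $\pm a$ at the decision time $t$. The choice is $c=X_t/a$, and the query costs $t_0+t$, where $t_0>0$ is known.

Let $P_u$ be the law of $(c,t)$, and put $\lambda:=\pi^2/(8a^2)$. Girsanov's formula and the classical exit-time transform give
$$\frac{dP_u}{dP_0}=e^{auc-u^2t/2},\qquad \mathbb E_0\,e^{-yt/2}=\frac1{\cosh(a\sqrt y)}\quad(y>-2\lambda).\tag{1}$$
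For $y<0$, the denominator means $\cos(a\sqrt{-y})$.

**Learning objective.** Fix $0<\Delta\le U<\infty$. Let $\Theta$ contain every $\theta$ for which the best arm $z^*$ leads all others by at least $\Delta$ and all $|u_x|\le U$. We restrict $\theta$ to the span of the queries, so $\Theta$ is compact.

Once the total time exceeds the budget $B$, the learner recommends an arm $\hat z$. The minimax error exponent is
$$\Gamma(\mathcal Z):=\liminf_{B\to\infty}-\frac1B\log\ \inf_{\text{learner}}\ \sup_{\theta\in\Theta}\mathbb P_\theta[\hat z\ne z^*].$$

Our upper bounds on exponents also hold with $\limsup$. They allow the learner to randomize, to know $a,\Delta,U$, and to see the response that overruns the budget. Our algorithms do not use that response.

We write $\mathcal S_d$ for $d+1$ one-hot arms. Their differences span $d$ dimensions, so we regard $\mathcal S_d$ as an arm set in $\mathbb R^d$.

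## 3 Error exponents

### 3.1 Learning from choices and response times

Define
$$V(\rho):=2\rho+a^{-2}\operatorname{arccosh}^2(e^{\rho t_0}),\qquad r_d:=V^{-1}(2\Delta^2/d).$$
This is the $r_d$ of the abstract.

**Theorem 3.1 (Limit on every learner).** *For all $d\ge3$, $\ \Gamma(\mathcal S_d)\le\min\{r_d,\lambda\}$.*

**Theorem 3.2 (Matching algorithm).** *For every $\epsilon>0$ there is $d_0$, depending only on $\epsilon$, with the following property. For all $d\ge d_0$, all $a,t_0,\Delta,U$ and every finite $\mathcal Z\subset\mathbb R^d$,*
$$\Gamma(\mathcal Z)\ge(1-\epsilon)\min\{r_d,\lambda\}.$$
*For every $d\ge1$, the same bound holds with a positive absolute constant in place of $1-\epsilon$.*

The formula reflects three ways to fail.

- When $a\Delta\ll\sqrt d$, we have $r_d\sim a^2\Delta^2/[d(a^2+t_0)]$. Errors come from noise in responses of ordinary length.
- As $\Delta\to\infty$, we have $r_d\sim a\Delta\sqrt{2/d}\,/\,t_0$. Errors come from many hasty responses.
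- The ceiling $\lambda$ does not depend on $\Delta$. It comes from one very long deliberation between two equally poor arms.

The ceiling can be removed by changing the protocol. Let $\Gamma_{\rm TO}$ be the exponent when the learner may attach a timeout $L$ to each query. If $t>L$, the query is withdrawn, costs $t_0+L$, and returns no choice.

**Theorem 3.3 (Timeouts).** *Theorems 3.1 and 3.2 hold for $\Gamma_{\rm TO}$, with $r_d$ in place of $\min\{r_d,\lambda\}$.*

### 3.2 Learning from choices alone

We return to the protocol without timeouts. A *choice-only* learner has no clock. It sees the choices and is told when the budget has run out. Let $\Gamma_{\rm CH}$ be its minimax exponent, and let $\sigma_d\in(0,\lambda)$ solve
$$e^{\sigma_dt_0}=\cosh(a\Delta)^{2/d}\cos\big(a\sqrt{2\sigma_d}\big).$$

**Theorem 3.4 (Choice-only exponent on one-hot arms).** *As $d\to\infty$, $\ \Gamma_{\rm CH}(\mathcal S_d)\sim\sigma_d$, uniformly in $a,t_0,\Delta,U$.*

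**Corollary 3.5 (Gain from response times).** *Fix $t_0/a^2$, and put $\kappa:=a\sqrt{V(\lambda)/2}$. Let $d\to\infty$, allowing $\gamma:=a\Delta$ to depend on $d$. The ratio $\Gamma(\mathcal S_d)/\Gamma_{\rm CH}(\mathcal S_d)$ has the following asymptotics.*

| Gap | Ratio |
|---|---|
| $\gamma=o(\sqrt d)$ | $\gamma^2/(2\log\cosh\gamma)$ |
| $\kappa\sqrt d\le\gamma=o(d)$ | $\pi^2(1+t_0/a^2)\,d/(16\gamma)$ |
| $\gamma/d\to\infty$ | $1$ |

*Its supremum over $\gamma$ is $\Theta(\sqrt d)$.*

The first row is a ratio of two Kullback–Leibler divergences from $P_0$ to $P_\Delta$. This divergence is $\gamma^2/2$ with decision times and $\log\cosh\gamma$ without them. The gain therefore comes from queries with *weak* preferences: a slow answer is strong evidence that neither arm leads by $\Delta$. In estimation, by contrast, the gain comes from queries with strong preferences [1].

### 3.3 Comparison with GSE

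**Proposition 3.6.** *Let $d\ge3$. Run GSE as in [1] on $\mathcal S_d$, with the transductive design, the choice-decision-time estimator, a fixed buffer and elimination parameter $\eta\ge2$. Let $P=\lceil\log_\eta(d+1)\rceil$ be its number of phases. For every $\Delta$, its worst-case exponent is at most*
$$\frac{2}{(d-1)\,P\,(a^2+t_0)}.$$

For $a\Delta\ge\kappa\sqrt d$, the optimal exponent is thus larger by a factor $\Omega(dP)$.

## 4 Interactive learning algorithm

Call a distribution on $\Theta$ *$m$-spread* if no arm is best with probability above $1/m$. The algorithm maintains such a distribution. It asks a query whose utility difference is uncertain under that distribution, with a penalty for being predictably strong. The main geometric step shows that a good query always exists.

**Lemma 4.1 (An informative pair).** *Let $\epsilon\in(0,1/3)$ and $m=\lceil8/\epsilon^2\rceil$, and let $d$ be large enough in terms of $\epsilon$. For every finite $\mathcal Z\subset\mathbb R^d$ and every $m$-spread distribution, some query $x$ satisfies*
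$$\sqrt{\mathbb E\,u_x^2}-|\mathbb E\,u_x|\ \ge\ \Delta\sqrt{2(1-\epsilon)/d}.$$

Put $M_\theta:=(\theta/a,\ \theta\theta^\top/a^2)$. Let $\mathcal M$ be the set of expectations of $M_\theta$ under $m$-spread distributions. It is convex and compact. Set
$$J=\lceil1/\epsilon\rceil,\qquad n=\lfloor B/t_0\rfloor+1,\qquad L=n^{1/4}.$$
The response $(c_s,t_s)$ to query $x_s$ defines the linear score
$$g_s(\mu,\Sigma):=\Big(c_s\,x_s^\top\mu-\tfrac12t_s\,x_s^\top\Sigma x_s\Big)\mathbf 1\{t_s\le L\}.\tag{2}$$
A *run of length $\tau$* asks queries until its own elapsed time exceeds $\tau$.

**Algorithm 1.** Repeat the following round $J$ times.

1. **Screen.** Start afresh from a fixed $M_1\in\mathcal M$ and make a run of length $B/J$. At step $s$, with $M_s=(\mu_s,\Sigma_s)$, ask a query maximizing $\sqrt{x^\top\Sigma_sx}-|x^\top\mu_s|$. Let $M_{s+1}$ be the Euclidean projection of $M_s+n^{-3/4}\nabla g_s$ onto $\mathcal M$.
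2. **Shortlist.** Score each arm $z$ by the maximum of $\sum_sg_s(M_\theta)$ over those $\theta\in\Theta$ whose best arm is $z$. Keep the top $m$ arms.
3. **Play off.** Add the previous champion, if there is one. For each pair of these arms, make a run of length $B/(Jm)^2$ that repeats that pair. The new champion is the arm with a strict majority in all its runs, or any arm if there is none.

When the budget expires, recommend the latest champion, or any arm if no round has finished. If at most $m$ arms can be best under $\Theta$, skip the screening and shortlist those arms.

The algorithm uses $\Delta/a$, $U/a$ and $t_0$, but not $a$ itself.

## 5 Conclusion and future work

For all-pairs queries and a known gap, we identified the worst-case error exponent of the problem posed in [1], with the sharp constant as $d\to\infty$. On one-hot arms, we also determined how much of it is due to response times.

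The results have several limitations. They are asymptotic in the budget, and the lower-order terms depend on the arm set and on $U$. The threshold $d_0$ in our proof is large, and we do not claim that projection onto $\mathcal M$ is computationally efficient. We do not treat unknown gaps, restricted query sets such as buy-or-skip queries, or the choice-only exponent on general arm sets.

## References

[1] S. Li, Y. Zhang, Z. Ren, C. Liang, N. Li, J. A. Shah. Enhancing preference-based linear bandits via human response time. NeurIPS, 2024.

[2] E.-J. Wagenmakers, H. van der Maas, R. Grasman. An EZ-diffusion model for response time and accuracy. *Psychonomic Bulletin & Review*, 2007.

[3] M. J. Azizi, B. Kveton, M. Ghavamzadeh. Fixed-budget best-arm identification in structured bandits. IJCAI, 2022.

[4] A. Sawarni, S. Sarmasarkar, V. Syrgkanis. Preference learning with response time: Robust losses and guarantees. NeurIPS, 2025.

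[5] F. Echenique, A. Fallah, M. I. Jordan. A general framework for estimating preferences using response time data. Preprint, 2025.

[6] F. Echenique, A. Fallah, B. Huang, M. I. Jordan. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.

[7] A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351.

[8] C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

[9] J. Yang, V. Y. F. Tan. Minimax optimal fixed-budget best arm identification in linear bandits. NeurIPS, 2022.

[10] J. Komiyama, T. Tsuchiya, J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.

[11] Z. Li, W. C. Cheung. Best arm identification with resource constraints. AISTATS, 2024.

[12] E. Paulson. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics*, 1964.

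[13] R. Degenne, W. M. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[15] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[16] B. Ravikumar, K. Ganesan, K. B. Lakshmanan. On selecting the largest element in spite of erroneous information. STACS, 1987.

## Appendix A. Literature review

### A.1 Response times and preference feedback

Li et al. [1] prove asymptotic normality and single-query concentration for their estimator. Sawarni et al. [4] obtain estimation error polynomial in the reward magnitude, and they also try their estimator within elimination. Echenique et al. [5] estimate preferences with the quadratic score that underlies (2), and [6] treats heterogeneous populations. For choices alone, recent regret bounds confine the cost of strong preferences to lower-order terms [7, 8]. To our knowledge, none of these works determines an identification error exponent under a time budget.

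### A.2 Fixed-budget identification

Minimax results for numerical rewards [9, 10] count samples and do not assume a known gap. Li and Cheung [11] allow random resource consumption and show that it changes the attainable rates. In our problem the consumption is also the informative signal. The known-gap formulation is the classical indifference zone; see Paulson [12].

### A.3 Techniques

Using an online learner to play against the design follows Degenne et al. [13], and we use Zinkevich's gradient method [14]. Step 3 in the proof of Lemma 4.1 is related to the information-ratio bound of Russo and Van Roy [15]. Our choice-only algorithm combines likelihood-ratio scores, as in [12], with the loss counting used for maximum finding with lies [16]. The lower bounds use standard exponential changes of measure.

## Appendix B. Proofs

### B.1 Properties of the model

We use three facts.

- **(F1)** The variables $c$ and $t$ are independent under every $P_u$. This holds at $u=0$ by symmetry, and the density in (1) factorizes.
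- **(F2)** The time $t$ is stochastically largest at $u=0$, because its density ratio $\cosh(au)e^{-u^2t/2}$ is nonincreasing.
- **(F3)** We have $P_0(t>L)\ge e^{-\lambda L}$, by stopping the martingale $e^{\lambda\tau}\cos(\pi X_\tau/2a)$ at $\min\{t,L\}$. By Girsanov's formula at time $L$, the probability $P_u(t>L)$ is within a factor $e^{a|u|}$ of $e^{-u^2L/2}P_0(t>L)$.

The function $\log\cosh\sqrt y$ is concave, the function $\log\cosh y$ is convex, and both vanish at $0$. Passing to their inverses, and using $\log\cosh y\le y^2/2$, gives
$$kV(\rho)\le V(k\rho)\le k^2V(\rho)\quad(k\ge1),\qquad V(\rho)\ge2\rho(1+t_0/a^2).\tag{3}$$

**Lemma B.1.** *If $\sqrt\nu\ge|w|+\sqrt{V(\rho)}$, then $\mathbb E_0\exp\big(\rho(t_0+t)+awc-\nu t/2\big)\le1$.*

*Proof.* Define $b\ge0$ by $\cosh(ab)=e^{\rho t_0}$, so that $V(\rho)=2\rho+b^2$. The hypothesis gives $\nu-2\rho\ge(|w|+b)^2$. By (1) and (F1), the expectation equals
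$$\frac{\cosh(ab)\cosh(aw)}{\cosh(a\sqrt{\nu-2\rho})}\le\frac{\cosh(ab)\cosh(aw)}{\cosh(ab+a|w|)}\le1.\qquad\square$$

### B.2 Proof of Theorem 3.1

Let $\mathbb P_i$ describe the instance in which arm $i$ has utility $\Delta$ and the other $d$ arms have utility $0$. It suffices to bound $\sum_i\mathbb P_i[\hat z\ne i]$ from below. We may condition on the learner's random seed.

**Step 1: one slow response.** Since $d+1\ge4$, the first query omits two arms $i\ne j$. Its response has law $P_0$ under both $\mathbb P_i$ and $\mathbb P_j$. If $t>B$, the learner sees nothing else. By (F3),
$$\mathbb P_i[\hat z\ne i]+\mathbb P_j[\hat z\ne j]\ge e^{-\lambda B}.$$

**Step 2: many fast responses.** Write $r=r_d$. Let $Q$ answer every query independently, with density
$$\exp\big(r(t_0+t)-\Delta^2t/d\big)$$
relative to $P_0$. By (1) and the definition of $r$, this is a probability density.

Consider all responses up to and including the one that overruns the budget. Let $T$ be their total cost and $D$ their total decision time. Let $D_i$ be the decision time spent on comparisons of $i$ with another arm. Let $N_i$ be the wins of $i$ minus its losses. Then
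$$\log\frac{d\mathbb P_i}{dQ}=a\Delta N_i-\frac{\Delta^2D_i}2+\frac{\Delta^2D}d-rT.\tag{4}$$

Because $\sum_iD_i\le2D$, some $i\ne\hat z$ has $D_i\le2D/d$. For that arm, the two middle terms of (4) have a nonnegative sum.

There are at most $B/t_0+1$ responses. Under $Q$, the choices are fair coins and the times have exponential tails. Hence, with $Q$-probability tending to $1$, we have $\max_i|N_i|\le B^{2/3}$ and $T\le B+B^{2/3}$. Therefore
$$\sum_i\mathbb P_i[\hat z\ne i]=\mathbb E_Q\sum_{i\ne\hat z}\frac{d\mathbb P_i}{dQ}\ge e^{-rB-o(B)}.\qquad\square$$

### B.3 Proof of Lemma 4.1

Scale so that $\Delta=1$, and put $v=\sqrt{2(1-\epsilon)/d}\le1$. Whitening $\theta$ gives
$$u_z=\bar u_z+\xi_z,\qquad \xi_z=\langle y_z,g\rangle,$$
where $\bar u_z=\mathbb E u_z$ and $g$ is centered and isotropic, with $\mathbb E\|g\|^2\le d$. Suppose the lemma fails. Then all pairs satisfy
$$\operatorname{Var}(\xi_z-\xi_{z'})=\|y_z-y_{z'}\|^2\le v^2+2v|\bar u_z-\bar u_{z'}|.\tag{5}$$

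Let $z_0$ maximize $\bar u_z$, and call $\bar u_{z_0}-\bar u_z$ the *depth* of $z$. Put $p_z=\mathbb P[z^*=z]$ and $H=512/\epsilon^2$. We split the arms into three groups and show that their total probability is below $1$.

**Step 1: arms of depth above $H$.** Let $H_j=H(1+v)^j$ for $j\ge0$. Choose an arm $w_j$ from each nonempty band of depths $(H_j,H_{j+1}]$. If $z^*$ lies in band $j$, then $\xi_{z^*}-\xi_{z_0}\ge H_j$. So one of two events occurs.

- $\xi_{w_j}-\xi_{z_0}\ge H_j/2$. By (5), this difference has variance at most $5vH_j$, so the event has probability at most $20v/H_j$. These bounds sum over $j$ to at most $40/H$.
- $\xi_{z^*}-\xi_{w_j}\ge H_j/2$. By (5), $\|y_{z^*}-y_{w_j}\|^2\le3v^2H_j$. Hence $\|g\|^2\ge H/(12v^2)$, whichever band contains $z^*$. This has probability at most $24/H$.

The group has probability at most $64/H=\epsilon^2/8$.

**Step 2: arms of depth at most $H$ with $p_z\ge d^{-3/4}$.** List these arms as $z_1,z_2,\dots$ by decreasing mean. There are at most $d^{3/4}$ of them. For $k\ge2$, the event $z^*=z_k$ forces $\xi_{z_k}-\xi_{z_{k-1}}\ge1$. Chebyshev's inequality and (5) give
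$$p_{z_k}\le v^2+2v(\bar u_{z_{k-1}}-\bar u_{z_k}).$$
Summing, the group has probability at most
$$1/m+d^{3/4}v^2+2vH\le\epsilon^2/8+O_\epsilon(d^{-1/4}).$$

**Step 3: the remaining arms.** Discard arms with $p_z=0$. Divide the depths $[0,H]$ into $O_\epsilon(\sqrt d)$ intervals of length at most $\epsilon v/2$, and group the arms into the corresponding cells. For a nonempty cell $A$, put
$$q_A=\sum_{z\in A}p_z,\qquad \bar y_A=\sum_{z\in A}\frac{p_z}{q_A}y_z.$$
By (5), squared distances within a cell are at most $(1+\epsilon)v^2$. A variance is half the mean squared distance between two independent copies, so
$$\sum_A\sum_{z\in A}p_z\|y_z-\bar y_A\|^2\le(1+\epsilon)v^2/2.$$

If $z^*=z\in A$, then $z$ leads every other arm of $A$ by at least $1$. Hence
$$\langle y_z-\bar y_A,g\rangle\ge1-p_z/q_A-\epsilon v/2.$$
Take expectations on the event that $z^*$ is in this group, and apply Cauchy–Schwarz. Since $\sum_{z\in A}p_z^2/q_A\le d^{-3/4}$ for each cell,
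$$\sum_Aq_A\le\sqrt{(1+\epsilon)v^2d/2}+O_\epsilon(d^{-1/4})\le1-\epsilon^2/2+O_\epsilon(d^{-1/4}).$$

The three groups have total probability at most $1-\epsilon^2/4+O_\epsilon(d^{-1/4})$. For large $d$, this is a contradiction. $\square$

### B.4 Proof of Theorem 3.2

Fix $\epsilon\in(0,1/3)$. Take $d\ge2(Jm)^4$, large enough for Lemma 4.1. Put $\rho=(1-\epsilon)\min\{r_d,\lambda\}$. By (3),
$$V(\rho)\le2(1-\epsilon)\Delta^2/d.$$
For the analysis, let all $J$ rounds continue to completion, even after the budget expires.

**Step 1: the duration of a run.** A run of length $\tau\le B$ contains at most $n$ queries. Its duration $T$ is at most $\tau$ plus the cost of its last query. Since $\rho<\lambda$, (F2) gives, conditionally on the past,
$$\mathbb E\,e^{\rho T}\le e^{\rho\tau}\,n\,\mathbb E_0e^{\rho(t_0+t)}=e^{\rho\tau+o(B)}.\tag{6}$$

**Step 2: screening.** Say that a screening *misses* if its shortlist omits $z^*$. We show that its duration satisfies
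$$\mathbb E\big[e^{\rho T}\mathbf 1\{\text{miss}\}\big]\le e^{o(B)}.\tag{7}$$

For the true $\theta$, define
$$E_s=\exp\big(\rho(t_0+t_s)+a^2g_s(M_s)-a^2g_s(M_\theta)\big).$$
Put $w=ax_s^\top\mu_s$ and $\nu=a^2x_s^\top\Sigma_sx_s$. Lemma 4.1 and the choice of $x_s$ give $\sqrt\nu\ge|w|+\sqrt{V(\rho)}$.

On $\{t_s\le L\}$, the term $a^2g_s(M_\theta)$ is the logarithm of the density in (1). So this event contributes at most $1$ to the conditional mean of $E_s$, by Lemma B.1. By (F2), its complement contributes at most
$$\delta:=\mathbb E_0\big[e^{\rho(t_0+t)}\mathbf 1\{t>L\}\big],$$
which tends to $0$ as $B\to\infty$. Optional stopping gives
$$\mathbb E\prod_sE_s\le(1+\delta)^n=e^{o(B)}.$$

Projected gradient ascent with step $\alpha$ satisfies the following pathwise bound [14], for every $M\in\mathcal M$:
$$\sum_s\big(g_s(M)-g_s(M_s)\big)\le\frac{\operatorname{diam}(\mathcal M)^2}{2\alpha}+\frac\alpha2\sum_s\|\nabla g_s\|^2.$$
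With $\alpha=n^{-3/4}$ and $\|\nabla g_s\|=O(n^{1/4})$, the right side is $O(n^{3/4})$.

On a miss, each of the $m$ shortlisted arms is best under some parameter whose total score is at least that of $\theta$. The uniform distribution on these parameters is $m$-spread. Taking its moments as $M$ yields
$$\sum_sg_s(M_s)\ge\sum_sg_s(M_\theta)-o(B).$$
Thus $\prod_sE_s\ge e^{\rho T-o(B)}$ on a miss, which proves (7).

**Step 3: playoffs.** Let $\rho'=V^{-1}(\Delta^2)$. By (3), $\rho'\ge\sqrt{d/2}\;r_d\ge(Jm)^2\rho$.

A playoff query of $z^*$ against another arm has $u\ge\Delta$. Equation (1) and Lemma B.1, with $w=u-\Delta$ and $\nu=u^2$, give
$$\mathbb E_u\exp\big(\rho'(t_0+t)-a\Delta c\big)\le1.$$
If $z^*$ fails to win a strict majority, the product of these factors over the run is at least $e^{\rho'B/(Jm)^2}\ge e^{\rho B}$. By optional stopping and Markov's inequality, the probability that $z^*$ ever fails in a playoff is at most $Jme^{-\rho B}$.

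**Step 4: combining the rounds.** Let $I$ be the first round that shortlists $z^*$, with $I=J$ if there is none. Let $W$ be the time at which round $I$ ends. If every screening misses, then $W>B$. So the recommendation is correct whenever $W\le B$ and $z^*$ never fails in a playoff.

On $\{I=i\}$, the first $i-1$ screenings miss. Apply (7) to them. Apply (6) to screening $i$ and to the playoff runs. There are at most $Jm^2$ playoff runs, and their lengths sum to at most $B/J$. Conditioning successively and summing over $i$ gives
$$\mathbb E\,e^{\rho W}\le e^{2\rho B/J+o(B)}.$$
Hence $\mathbb P[W>B]\le e^{-(1-2\epsilon)\rho B+o(B)}$, and
$$\Gamma(\mathcal Z)\ge(1-3\epsilon)\min\{r_d,\lambda\}.$$
Renaming $\epsilon$ proves the first claim.

For the second claim, fix $d_0=d_0(1/2)$. If $d<d_0$, embed $\mathcal Z$ in $\mathbb R^{d_0}$, and use $r_{d_0}\ge(d/d_0)r_d$, which follows from (3). $\square$

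### B.5 Proof of Theorem 3.3

**Limit on every learner.** Regard the density defining $Q$ in B.2 as a density on evidence paths. Put $b=\sqrt{2\Delta^2/d-2r}$. The process $e^{-b^2\tau/2}\cosh(bX_\tau)$ is a martingale under zero drift, and it equals this density at $\tau=t$. So the path stopped at $\tau=\min\{t,L\}$ has density
$$e^{-b^2\tau/2}\cosh(bX_\tau)\le\exp\big(r(t_0+\tau)-\Delta^2\tau/d\big).$$
Under drift $u$, its density is $e^{uX_\tau-u^2\tau/2}$.

Thus (4) holds for stopped paths with "$\ge$" in place of equality. Times are replaced by stopped times, and $aN_i$ by the sum of the terminal evidence in favor of $i$. By symmetry, that sum is a $Q$-martingale with increments bounded by $a$. The rest of Step 2 in B.2 applies unchanged.

**Algorithm.** Use the timeout $L=n^{1/4}$ throughout. Record a withdrawn query as $(c,t)=(0,L)$, so the indicator in (2) is always $1$. Take $\rho=(1-\epsilon)r_d$.

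Now (6) holds because $T\le\tau+t_0+L$. In Step 2 of B.4, a withdrawal contributes
$$P_u(t>L)\,e^{\rho(t_0+L)-\nu L/2+u^2L/2}\le e^{aU+\rho t_0}P_0(t>L)\to0$$
to the mean of $E_s$, by (F3) and $\nu\ge2\rho$. In Step 3 it contributes at most $e^{aU+\rho't_0}P_0(t>L)\to0$, since $u^2\ge2\rho'$. Each bound therefore changes by at most a factor $e^{o(B)}$, and Step 4 applies. $\square$

### B.6 Proofs of Theorem 3.4 and Corollary 3.5

Put
$$h=\log\cosh(a\Delta),\qquad \phi(s)=-\log\cos(a\sqrt{2s}),\qquad \psi(s)=st_0+\phi(s).$$
Then $\psi(s)=\log\mathbb E_0e^{s(t_0+t)}$ is convex, and $\psi(\sigma_d)=2h/d$. By (F1), the decision times are independent given all the choices and the learner's seed.

**Step 1: an algorithm.** Start every arm with score $0$, and always compare the two arms with the lowest scores. Add $h-a\Delta$ to the winner's score and $h+a\Delta$ to the loser's. Let $b_k$ be the largest value of the second-lowest score over steps $0,\dots,k$. After $k$ responses, recommend the arm that was lowest when $b_k$ was attained.

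Every score is at most $b_k+h+a\Delta$, and the scores sum to $2hk$. So
$$b_k\ge\frac{2hk}{d+1}-h-a\Delta.$$
A wrong recommendation means that the score of $z^*$ reached $b_k$. The exponential of that score is a supermartingale, because for $u\ge\Delta$,
$$\mathbb E_ue^{h-a\Delta c}=\frac{\cosh(a\Delta)\cosh(a(u-\Delta))}{\cosh(au)}\le1.$$
By Ville's inequality, the recommendation after $k$ responses is wrong with probability $O(e^{-2hk/(d+1)})$.

Exactly $k$ responses fit in the budget only if the first $k+1$ cost more than $B$. Given the choices, (F2) bounds the probability of this by $e^{-sB+(k+1)\psi(s)}$. Take $s=\sigma_{d+1}$ and sum over $k\le B/t_0$. The error probability is $O(Be^{-\sigma_{d+1}B})$. Convexity gives $\sigma_{d+1}\ge\frac d{d+1}\sigma_d$.

**Step 2: a lower bound on the error.** Use the instances $\mathbb P_i$ of B.2. Write $\sigma=\sigma_d$ and
$$k=\lfloor(B-B^{2/3})/\psi'(\sigma)\rfloor.$$
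Feed the learner $k+1$ fair coins, and let $\hat z$ be its recommendation if response $k+1$ overruns the budget. Some $i\ne\hat z$ takes part in a fraction $\alpha\le2/d$ of the first $k$ queries. With probability tending to $1$, all $|N_j|\le B^{2/3}$. The likelihood ratio of these choices under $\mathbb P_i$ is then at least $e^{-h\alpha k-o(B)}$.

Condition on such choices. Under $\mathbb P_i$, the cost of the first $k$ responses has log moment generating function $k\Lambda$, where
$$\Lambda(s)=st_0+(1-\alpha)\phi(s)+\alpha\log\mathbb E_\Delta e^{st}.$$
We have $\Lambda'(0)\le\psi'(\sigma)$, and $\Lambda'(s)\to\infty$ as $s\uparrow\lambda$. So there is $s\in[0,\lambda)$ with $\Lambda'(s)=\psi'(\sigma)$. It satisfies
$$\phi'(s)\le\tfrac d{d-2}\,\phi'(\sigma).\tag{8}$$
In particular, $s$ stays bounded away from $\lambda$ as $B$ grows.

After an exponential tilt by $s$, the cost has mean $k\psi'(\sigma)$ and variance $O(B)$. Undoing the tilt, it lies in $[B-2B^{2/3},B]$ with probability at least $e^{k\Lambda(s)-sB-o(B)}$. By (F3), the next response then overruns the budget with probability at least $e^{-o(B)}$.

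The exponent contributed by these choices and times is therefore at most
$$\frac{h\alpha+s\psi'(\sigma)-\Lambda(s)}{\psi'(\sigma)}\le\sigma+\frac{\alpha\phi(s)}{\psi'(\sigma)}\le\sigma+\frac{2s}{d-2}\cdot\frac{\phi'(\sigma)}{\psi'(\sigma)}.\tag{9}$$
The first inequality uses $\Lambda(s)\ge\psi(s)-\alpha\phi(s)$, the convexity of $\psi$, and $h\alpha\le\psi(\sigma)$. The second uses $\phi(s)\le s\phi'(s)$ and (8).

**Step 3: the last term of (9) is negligible.** With $y=a\sqrt{2s}$, we have $\phi'(s)=a^2\tan(y)/y$. The inequality $1/\sin x\ge1/x+x/6$ on $(0,\pi)$ gives
$$(\log\phi')'(s)=\frac{a^2}y\Big(\frac2{\sin2y}-\frac1y\Big)\ge\frac{2a^2}3.$$
So (8) implies $s\le\sigma+3/[a^2(d-2)]$, whatever the value of $\alpha$. There are two cases.

- If $\sigma\ge\lambda/2$, the last term of (9) is $O(\sigma/d)$.
- Otherwise $\phi'(\sigma)\le2a^2$ and $1/\psi'(\sigma)\le\sigma/\psi(\sigma)=\sigma d/(2h)$. The last term is then $O(\sigma/d+\sigma/(dh))$.

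The constants are absolute. Summing over the choice sequences as in B.2 proves the theorem when $a\Delta\ge d^{-1/4}$.

For smaller gaps, note that $\phi(s)\ge a^2s$, and that $\phi(s)\sim a^2s$ as $a^2s\to0$. Hence
$$\sigma_d\sim\frac{2h}{d(a^2+t_0)}\quad\text{whenever }h/d\to0.\tag{10}$$
If $a\Delta<d^{-1/4}$, then Theorem 3.1 and (3) give
$$\Gamma_{\rm CH}(\mathcal S_d)\le r_d\le\frac{a^2\Delta^2}{d(a^2+t_0)}\sim\sigma_d.\qquad\square$$

*Proof of Corollary 3.5.* By Theorems 3.1, 3.2 and 3.4, the ratio is asymptotic to $\min\{r_d,\lambda\}/\sigma_d$.

If $\gamma=o(\sqrt d)$, expanding $V$ at $0$ gives $r_d\sim\gamma^2/[d(a^2+t_0)]$. Also, $r_d\ge\lambda$ exactly when $\gamma\ge\kappa\sqrt d$. Together with (10), these facts give the first two rows. If $\gamma/d\to\infty$, then $\psi(\sigma_d)\to\infty$, so $\sigma_d\sim\lambda$, which gives the third.

For $\gamma\le\kappa\sqrt d$, (3) and (10) bound the ratio by $(1+o(1))\gamma^2/(2h)=O(\sqrt d)$. At $\gamma=\kappa\sqrt d$ it has order $\sqrt d$. Beyond that point the numerator is constant and $\sigma_d$ increases. $\square$

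### B.7 Proof of Proposition 3.6

In its first phase, GSE draws queries independently from the design that minimizes the largest variance of an estimated utility difference. On $\mathcal S_d$, this design is uniform over unordered pairs. Indeed, the design matrix has trace at most $2$, and the average of these variances is proportional to the trace of its pseudoinverse. That trace is minimized only by the uniform design, for which the average and the maximum coincide.

Use an instance $\mathbb P_i$ from B.2 and fix $\delta>0$. With a positive probability independent of $B$, the first query involves arm $i$, which loses with decision time at most $1$. The next
$$k=\Big\lceil\frac{(1+\delta)B}{P(a^2+t_0)}\Big\rceil$$
draws all avoid $i$ with probability $\big(\frac{d-1}{d+1}\big)^k$.

Condition on both events. These $k$ queries are ties, with mean cost $a^2+t_0$. By the law of large numbers, the phase ends within them with probability tending to $1$. Every tied pair is sampled asymptotically equally often, and its ratio of summed choices to summed decision times tends to $0$.

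The least-squares differences among the other arms therefore tend to $0$. The single observation involving $i$ is fitted exactly, which places $i$ at least $1$ below its opponent. So $i$ ranks last and is eliminated. Letting $\delta\to0$, the exponent is at most
$$\frac{\log\frac{d+1}{d-1}}{P(a^2+t_0)}\le\frac2{(d-1)P(a^2+t_0)}.\qquad\square$$
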